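# Three Rates for Testing Conditional Mean Independence on Manifolds under Brownian Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

On a curved manifold, a covariate that affects only the precision of a measurement can move its Fréchet mean. We determine how well such variance effects can be separated from effects on the mean of the true response. The true response lies in a fixed geodesic ball and is observed with Brownian error, whose variance is a known function of the covariates, bounded away from zero and infinity. On a symmetric Hadamard manifold, the minimax separation rate for testing conditional mean independence is $n^{-1/2}$ if all root multiplicities are even, and $\exp\{-\Theta(\log n/\log\log n)\}$ otherwise. On every closed real-analytic manifold, for a sufficiently small ball, it is $\exp\{-\Theta(\sqrt{\log n})\}$. The same rates hold for estimating the Fréchet mean of the true response. In this model, complex covariance matrices and odd-dimensional hyperbolic spaces admit root-$n$ inference, while real covariance matrices, even-dimensional hyperbolic spaces and spheres admit no polynomial rate.

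## 1. Introduction

Diffusion tensors, covariance matrices and directions are measured with error, and the size of the error often depends on covariates such as the instrument or the site. The scientific question is whether a covariate $X$ changes the mean of the true object $Z$. In the language of Fréchet regression (Petersen & Müller, 2019), the null hypothesis is

$$H_0:\ \mathbb E(Z\mid X)=\mathbb E(Z)\quad\text{a.s.},\tag{1}$$

where both sides are Fréchet means.

For Euclidean responses, Shao & Zhang (2014) measured departures from (1) by the martingale difference divergence. Zeng et al. (2026) carried this construction to manifolds through the logarithmic map, obtaining the Manifold Martingale Difference Divergence (MMDD). Their main argument for it is that, unlike distance covariance, it distinguishes mean effects from variance effects. Song et al. (2026) and Cai et al. (2026) give significance tests in more general metric spaces. All these tests concern the mean of the observed response.

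In Euclidean space this makes no difference, since centered errors preserve conditional means. On a manifold, barycenters lack the tower property (Émery & Mokobodzki, 1991). The null simulations of Zeng et al. (2026) do not meet this difficulty, because their noise is attached to one fixed point. Once $Z$ varies between subjects, heteroscedastic error alone can create conditional mean dependence.

A second line of work studies noisy manifold data. It includes density deconvolution on spheres (Healy et al., 1998), the hyperbolic plane (Huckemann et al., 2010) and positive definite matrices (Kim & Richards, 2011), as well as denoising (Jaffe et al., 2026). For Gaussian errors on the line, suitable entire functions have unbiased corrected scores (Stefanski, 1989; Nakamura, 1990), while less regular functions can lead to slower rates (Butucea & Taupin, 2008). The scale $\log n/\log\log n$ is familiar from moment matching for Gaussian mixtures (Wu & Yang, 2020). To our knowledge, the rates for (1), and for the Fréchet mean of $Z$ itself, have not been determined on curved spaces.

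We determine them for Brownian error, the limit of many small isotropic perturbations, when $Z$ is bounded and the variance function is known. The contributions are as follows. (1) We classify the symmetric Hadamard manifolds that admit root-$n$ inference: all root multiplicities must be even. (2) On the remaining symmetric Hadamard manifolds, and for small balls in closed real-analytic manifolds, we prove subpolynomial upper and lower bounds that match up to the constant in the exponent. (3) We construct a corrected MMDD test that attains the upper bounds and has finite-sample level. (4) We show that if the variance function is unknown, the rate is no better than $1/\log n$ on any non-flat symmetric Hadamard manifold.

Section 2 introduces the model and states the main results. Section 3 describes the test, Section 4 treats examples, and Section 5 concludes. Proofs are in Appendix A.

## 2. Martingale Difference Divergence under Measurement Error

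### 2.1. Preliminaries

Let $(\mathcal M,d)$ be a connected Riemannian manifold of dimension $q\ge1$, with Laplacian $\Delta$, heat semigroup $P_t=e^{t\Delta}$ and heat kernel $p_t$. We observe $n$ i.i.d. copies of $(X,Y)$, where

$$Y\mid X,Z\ \sim\ p_{\tau(X)}(Z,\cdot).\tag{2}$$

**Assumption 2.1.** The law of $X\in\mathbb R^p$ is fixed and is not a point mass. The measurable function $\tau$ is known and takes values in $[\tau_0,\tau_1]\subset(0,\infty)$. The response $Z$ lies in the closed ball $B$ with center $o$ and radius $R>0$, and one of the following holds.

(M1) $\mathcal M$ is a symmetric Hadamard manifold, that is, a simply connected symmetric space of non-positive curvature.

(M2) $\mathcal M$ is compact without boundary, its metric is real-analytic, and $4R<\min\{\operatorname{inj}(\mathcal M),\pi/\sqrt\kappa\}$, where $\kappa>0$ bounds the sectional curvatures from above.

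The conditional law of $Z$ is otherwise unrestricted. In both cases $B$ is convex and the functions $d^2(\cdot,z)$, $z\in B$, are uniformly strongly convex on it. Every law $Q$ on $B$ has a unique Fréchet mean $\mu_Q$, which lies in $B$ (Afsari, 2011). Hence

$$c\,d(\omega,\mu_Q)\le\Big|\int \mathrm{Log}_\omega\,dQ\Big|\le C\,d(\omega,\mu_Q),\qquad\omega\in B.\tag{3}$$

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $n$, on the parameters $N$ and $\Lambda$ below, or on the conditional law of $Z$.

Under (M1), let $\mathfrak a\subset T_o\mathcal M$ be tangent to a maximal flat. The *roots* are the linear forms $\pm\gamma$ on $\mathfrak a$ that describe curvature: the Jacobi operator along $H\in\mathfrak a$ acts on $\mathfrak a^\perp$ with eigenvalues $-\gamma(H)^2$. The dimension $m_\gamma$ of the corresponding joint eigenspace is the *multiplicity*. Euclidean space has no roots, so it counts as having all multiplicities even.

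### 2.2. Test Statistic

Let $K$ be a continuous positive semi-definite function on $\mathbb R^p$ with $K(0)=1$ and a spectral measure of full support, such as the Gaussian or Laplace kernel. Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\mu$ be the Fréchet mean of $Z$. The divergence of Zeng et al. (2026) can be written as

$$\mathrm{MMDD}(Z|X)=\big\|\mathbb E\{K(X-\cdot)\otimes\mathrm{Log}_\mu Z\}\big\|^2 .$$

It vanishes exactly when $\mathbb E(\mathrm{Log}_\mu Z\mid X)=0$ a.s., which by (3) is equivalent to (1). One cannot replace $Z$ by $Y$ here.

**Proposition 2.2.** *Suppose that (M1) holds, $\mathcal M$ is not flat, and $X$ is not constant. There are a two-valued $Z\in B$, independent of $X$, and a positive two-valued function $\tau$ such that $\mathrm{MMDD}(Y|X)>0$.*

We therefore correct the logarithmic map. Tangent vectors are expressed in an analytic orthonormal frame near $B$, and derivatives are taken in normal coordinates at $o$. Fix a sufficiently large constant $C_0$, depending only on $\mathcal M$.

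**Definition 2.3** (Corrected Score). A continuous family $\psi_t(\omega,y)\in T_\omega\mathcal M$, smooth in $\omega$, is a corrected score with *bias* $b$ and *size* $V$ if

$$\big|P_t\psi_t(\omega,\cdot)(z)-\mathrm{Log}_\omega z\big|\le b,\qquad|\partial_\omega^a\psi_t(\omega,y)|\le Ve^{C_0d(o,y)}$$

for all $\omega,z\in B$, $y\in\mathcal M$, $t\in[\tau_0,\tau_1]$ and $|a|\le q$.

Writing $\psi_i(\omega)=\psi_{\tau(X_i)}(\omega,Y_i)$, we define

$$T_n=\min_{\omega\in B}\Big\{\frac1{n^2}\sum_{i,j}\big(1+K(X_i-X_j)\big)\langle\psi_i(\omega),\psi_j(\omega)\rangle\Big\}^{1/2}.\tag{4}$$

### 2.3. Asymptotic Properties

**Definition 2.4** (Minimax Rates). Fix $\alpha\in(0,1/2)$. The separation rate $\varepsilon_n$ is the infimum of those $\varepsilon>0$ for which some test has level $\alpha$ under (1) and power at least $1-\alpha$ whenever $\mathrm{MMDD}(Z|X)\ge\varepsilon^2$. The estimation rate is $r_n=\inf_{\hat\mu}\sup\mathbb E\,d(\hat\mu,\mu)$, where the supremum is over all conditional laws of $Z$ on $B$.

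**Theorem 2.5.** *Suppose that model (2) and Assumption 2.1 hold. For all sufficiently large $n$:*

1. *Under (M1), if all root multiplicities are even, then*
$$cn^{-1/2}\le\varepsilon_n\le Cn^{-1/2}.$$
2. *Under (M1), if some root multiplicity is odd, then*
$$\exp\Big(-\frac{C\log n}{\log\log n}\Big)\le\varepsilon_n\le\exp\Big(-\frac{c\log n}{\log\log n}\Big).$$
3. *Under (M2),*
$$\exp\big(-C\sqrt{\log n}\big)\le\varepsilon_n\le\exp\big(-c\sqrt{\log n}\big).$$

*The same bounds hold for $r_n$.*

The lower bounds use a single null law, under which $Z$ is independent of $X$ and $\mathrm{Log}_oZ$ is uniform on a ball. The alternatives have conditional densities between $1/2$ and $3/2$ times the null density. The radius $R$ may be arbitrarily small. The slow rates therefore occur when all Fréchet means are unique and nondegenerate.

Formally, an unbiased score would be $e^{-t\Delta}\mathrm{Log}_\omega$. The next theorem describes the terms of this series and explains the split between the first two cases.

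**Theorem 2.6.** *Suppose that (M1) holds.*

1. *If all multiplicities are even, the functions $\Delta^Nd^2(o,\cdot)$, $N\ge0$, span a finite-dimensional space.*
2. *If some multiplicity is odd, then for every $r>0$ there is $c>0$ such that*
$$\sup_{d(o,y)\le r}|\Delta^N\mathrm{Log}_o(y)|\ge(cN)^{2N}\qquad\text{for all }N\ge1.$$

Even multiplicities are also the key condition in Huygens' principle on symmetric spaces (Ólafsson & Schlichtkrull, 1992). The cancellation of poles in our proof of part 1 is the mechanism behind the work of Chalykh & Veselov (1996).

In Euclidean space the uncorrected score is unbiased, so $\tau$ need not be known. No other space in (M1) allows root-$n$ testing without knowledge of $\tau$.

**Proposition 2.7.** *Suppose that Assumption 2.1 holds with (M1), except that $\tau$ is an unknown function with values in $[\tau_0,\tau_1]$, where $\tau_0<\tau_1$. If $\mathcal M$ is not flat, the separation rate is at least $c/\log n$ for all large $n$.*

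## 3. Corrected-Score Test

**Theorem 3.1.** *Under Assumption 2.1, corrected scores exist with the following bias and size, where $N$ is any sufficiently large integer.*

1. *Under (M1) with even multiplicities: $b=0$ and $V=C$.*
2. *Under (M1): $b=Ce^{-N}$ and $V=N^{CN}$.*
3. *Under (M2): $b=Ce^{-N}$ and $V=e^{CN^2}$.*

The test has three steps.

1. **Choose the score.** Use part 1 when it applies. Otherwise take $N=\lfloor c\log n/\log\log n\rfloor$ in part 2 or $N=\lfloor c\sqrt{\log n}\rfloor$ in part 3, with $c$ so small that $V\le n^{1/4}$.
2. **Compute the statistic.** Evaluate (4), and put $\delta_n=C_*(b+Vn^{-1/2})$.
3. **Decide.** Reject $H_0$ if $T_n>\delta_n/\alpha$.

**Theorem 3.2.** *Suppose that model (2) and Assumption 2.1 hold. There is a constant $C_*$, depending only on $\mathcal M$, $B$ and $\tau_1$, such that the following holds for every $n$ and every corrected score. The test has level $\alpha$, and its power is at least $1-\alpha$ whenever $\mathrm{MMDD}(Z|X)^{1/2}\ge C\delta_n$. Moreover, any measurable minimizer $\hat\mu$ of $|\sum_i\psi_i(\omega)|$ over $B$ satisfies $\mathbb E\,d(\hat\mu,\mu)\le C\delta_n$.*

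## 4. Examples

The three geometries simulated by Zeng et al. (2026) gave very similar results. Under model (2) they fall into three different classes. Put $G(x)=(x\coth x)'=\coth x-x/\sinh^2x$.

**Example 1: Spheres.** Every sphere satisfies (M2) for small $R$, as do rotation groups and Grassmannians. The rate is $\exp\{-\Theta(\sqrt{\log n})\}$.

**Example 2: Flat and hyperbolic spaces.** Univariate Gaussian laws with the Wasserstein metric form a Euclidean half-plane. With error in the ambient plane, the rate is $n^{-1/2}$. The hyperbolic space $\mathbb H^q$ has one positive root, of multiplicity $q-1$, so its rate is $n^{-1/2}$ exactly when $q$ is odd. On $\mathbb H^3$ with curvature $-1$, the unbiased score is

$$\psi_t(\omega,y)=\{1-2tG(r)/r\}\,\mathrm{Log}_\omega y,\qquad r=d(\omega,y).$$

**Example 3: Positive definite matrices.** Consider matrices of order at least two with the affine-invariant metric $\operatorname{tr}\{(y^{-1}dy)^2\}$. In the real case all multiplicities equal $1$, so no polynomial rate is possible. In the complex Hermitian case they equal $2$, and the rate is $n^{-1/2}$. If $h_i$ are the log-eigenvalues of $\omega^{-1/2}y\omega^{-1/2}$, the unbiased score is obtained from $\mathrm{Log}_\omega y$ by the substitution

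$$h_i\ \longmapsto\ h_i-t\sum_{j\ne i}G\Big(\frac{h_i-h_j}2\Big).$$

Both formulas are verified in Appendix A.4.

## 5. Conclusion and Discussion

Under Brownian measurement error, the cost of separating mean effects from variance effects is not determined by the sign or size of the curvature. The spaces $\mathbb H^2$ and $\mathbb H^3$ have the same curvature, yet only the second admits a polynomial rate.

The results are asymptotic statements at a fixed noise level. We have not matched the constants in the exponents, and the critical value in Section 3 is conservative. The lower bounds use the Brownian form of the error, and other error laws may behave differently. It remains open to characterize the Hadamard manifolds with root-$n$ inference without assuming symmetry.

## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139.

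Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.*, 44.

Cai, L., Guo, X., and Hu, Q. (2026). MATCH: Multiplier-assisted tests for conditional hypotheses in non-Euclidean data. arXiv:2607.02295.

Chalykh, O. A. and Veselov, A. P. (1996). Integrability and Huygens' principle on symmetric spaces. *Comm. Math. Phys.*, 178.

Émery, M. and Mokobodzki, G. (1991). Sur le barycentre d'une probabilité dans une variété. *Séminaire de Probabilités XXV*.

Healy, D. M., Hendriks, H., and Kim, P. T. (1998). Spherical deconvolution. *J. Multivariate Anal.*, 67.

Helgason, S. (1984). *Groups and Geometric Analysis*. Academic Press.

Helgason, S. (2008). *Geometric Analysis on Symmetric Spaces*, 2nd ed. AMS.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

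Hsu, E. P. (2002). *Stochastic Analysis on Manifolds*. AMS.

Huckemann, S., Kim, P. T., Koo, J.-Y., and Munk, A. (2010). Möbius deconvolution on the hyperbolic plane with application to impedance density estimation. *Ann. Statist.*, 38.

Jaffe, A. Q., Santoro, L. V., and Sen, B. (2026). Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183.

Jerison, D. and Lebeau, G. (1999). Nodal sets of sums of eigenfunctions. In *Harmonic Analysis and Partial Differential Equations*. Univ. Chicago Press.

Kim, P. T. and Richards, D. St. P. (2011). Deconvolution density estimation on the space of positive definite symmetric matrices. In *Nonparametric Statistics and Mixture Models*. World Scientific.

Nakamura, T. (1990). Corrected score function for errors-in-variables models. *Biometrika*, 77.

Ólafsson, G. and Schlichtkrull, H. (1992). Wave propagation on Riemannian symmetric spaces. *J. Funct. Anal.*, 107.

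Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.*, 47.

Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *J. Amer. Statist. Assoc.*, 109.

Song, W., Dubey, P., Müller, H.-G., and Petersen, A. (2026). Inference for Fréchet regression. arXiv:2605.19519.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18.

Tijdeman, R. (1971). On the number of zeros of general exponential polynomials. *Indag. Math.*, 33.

Vessella, S. (1999). A continuous dependence result in the analytic continuation problem. *Forum Math.*, 11.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48.

Zeng, M., You, J., Liu, J., and Wang, S. (2026). On testing conditional mean independence for manifold-valued data. *Proc. 43rd ICML*, PMLR 306.

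## A. Appendix

### A.1. Standard Facts and Notation

**Brownian motion** (Hsu, 2002). Under (M1) or (M2), the volume of balls grows at most exponentially. The maximal displacement of Brownian motion over a bounded time interval has exponential moments of every order, uniformly in the starting point. The probability of moving a fixed positive distance by time $t\le1$ is at most $Ce^{-c/t}$. If $g$ is smooth and both $g$ and $\Delta g$ grow at most exponentially, Itô's formula and localization give

$$P_tg=g+\int_0^tP_s\Delta g\,ds.\tag{5}$$

**Analytic estimates.** Let $B^+$ be the closed ball of radius $3R/2$ about $o$. In normal coordinates, the functions $\mathrm{Log}_\omega(\cdot)$, $\omega\in B$, are holomorphic and uniformly bounded on one complex neighborhood of $B^+$.

Given two distinct concentric balls in $B^+$, there are smooth cutoffs $0\le\chi_N\le1$ that equal $1$ on the smaller ball, are supported in the larger, and satisfy $|\partial^a\chi_N|\le(CN)^{|a|}$ for $|a|\le2N$ (Ehrenpreis cutoffs; Hörmander, 1990, Theorem 1.4.2). If $f$ is holomorphic and bounded by $1$ on a fixed complex neighborhood of $B^+$, then

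$$|\Delta^Nf|\le(CN)^{2N}\ \text{ on a fixed smaller neighborhood},\qquad\|\Delta^N(\chi_Nf)\|_\infty\le(CN)^{2N}.\tag{6}$$

The first bound follows from Cauchy's estimate, shrinking the neighborhood by $c/N$ at each application of $\Delta$. For the second, fix a point and replace $\chi_Nf$ by its Taylor polynomial of degree $2N$ there. This polynomial is bounded by $e^{CN}$ on a fixed polydisc, so the same argument applies.

We also use propagation of smallness (see Vessella, 1999). Let $B_0\subset B_1$ be closed balls in $\mathbb R^q$, and let $\Omega$ be a complex neighborhood of $B_1$. There are $C$ and $\theta\in(0,1)$ such that every bounded holomorphic $g$ on $\Omega$ satisfies

$$\sup_{B_1}|g|\le C\|g\|_{L^1(B_0)}^{\theta}\sup_\Omega|g|^{1-\theta}.\tag{7}$$

**The radial Laplacian.** Under (M1), put

$$u_N(\omega,y)=\tfrac12\Delta_y^Nd^2(\omega,y),\qquad U_N(H)=u_N(o,\exp_oH),\quad H\in\mathfrak a.$$

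The kernel $u_N$ is invariant under isometries, so it is determined by $U_N$. The geodesic symmetry at the midpoint of $\omega$ and $y$ exchanges these points. Hence $u_N$ is symmetric, and

$$\Delta_y^N\mathrm{Log}_\omega y=-\nabla_\omega u_N(\omega,y),\qquad|\nabla_\omega u_N|=|\nabla_yu_N|.\tag{8}$$

Where no root vanishes, $U_{N+1}=\mathcal LU_N$, with

$$\mathcal L=\Delta_{\mathfrak a}+\sum_{\gamma>0}m_\gamma\coth\gamma(H)\,\partial_\gamma$$

and $\partial_\gamma$ the derivative along the vector dual to $\gamma$ (Helgason, 1984, Chapter II, §3). Along the flat, the gradient of $u_N(o,\cdot)$ is tangent to it and equals $\nabla U_N$. We have

$$U_0=\tfrac12|H|^2,\qquad U_1=\dim\mathfrak a+\sum_{\gamma>0}m_\gamma\gamma(H)\coth\gamma(H).\tag{9}$$

**Fourier inversion** (Helgason, 2008, Chapter III, §1, with the ordinary Fourier transform on the Euclidean factor). Under (M1), put $\rho=\frac12\sum_{\gamma>0}m_\gamma\gamma$. There are maps $\mathsf A(\cdot,\xi):\mathcal M\to\mathfrak a$, indexed by a compact probability space, with $|\mathsf A(z,\xi)|\le d(o,z)$. The functions $e_{\lambda,\xi}=\exp\{(i\lambda+\rho)(\mathsf A(\cdot,\xi))\}$, $\lambda\in\mathfrak a^*$, satisfy $\Delta e_{\lambda,\xi}=-(|\lambda|^2+|\rho|^2)e_{\lambda,\xi}$. For $g\in C_c^\infty(\mathcal M)$,

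$$g=\iint\hat g(\lambda,\xi)\,e_{\lambda,\xi}\,\varpi(\lambda)\,d\xi\,d\lambda,\qquad\hat g(\lambda,\xi)=\int_{\mathcal M}g\,e_{-\lambda,\xi},\tag{10}$$

where $0\le\varpi(\lambda)\le C(1+|\lambda|)^q$.

**A covariate contrast.** Fix a Borel set $\Gamma$ with $0<\Pr(X\in\Gamma)<1$, and put $w=\mathbf 1_\Gamma-\Pr(X\in\Gamma)$. Since the spectral measure of $K$ has full support, $\|\mathbb E\{w(X)K(X-\cdot)\}\|>0$.

### A.2. Proofs of Propositions 2.2 and 2.7

*Proof of Proposition 2.2.* Choose a unit vector $H\in\mathfrak a$ on which some root is nonzero. By (8) and (9), $\Delta\mathrm{Log}_o$ is bounded, and

$$\phi(s):=\langle H,\Delta\mathrm{Log}_o(\exp_osH)\rangle=\sum_{\gamma>0}m_\gamma\gamma(H)G(s\gamma(H)).$$

This function is odd, analytic, bounded and not identically zero. Hence there are $s_1,s_2\in(0,R/2)$ with $\phi(s_1)/s_1\ne\phi(s_2)/s_2$.

Let $Q$ put masses proportional to $s_2$ and $s_1$ at $\exp_o(s_1H)$ and $\exp_o(-s_2H)$. Its mean is $o$, and $v:=\int\Delta\mathrm{Log}_o\,dQ\ne0$. Let $Q_t$ be the law obtained from $Q$ by Brownian error of duration $t$. By (5),

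$$\int\mathrm{Log}_o\,dQ_t=tv+o(t).\tag{11}$$

The mean of $Q_t$ therefore differs from $o$ for small $t>0$. By strong convexity it tends to $o$ as $t\to0$. Choose two times with different means, and let $\tau$ take these values on $\Gamma$ and its complement. If $Z\sim Q$ is independent of $X$, then $\mathbb E(\mathrm{Log}_\omega Y\mid X)$ does not vanish a.s. for any $\omega$. $\square$

*Proof of Proposition 2.7.* Let $Q'$ be $Q_t$ conditioned on $B$. Since $Q_t(B^c)\le Ce^{-c/t}$, (11) also holds for $Q'$. By (3), $d(\mu_{Q'},o)\ge ct$ for small $t$.

Under the null, take $Z\sim Q$ independent of $X$ and $\tau=\tau_0+t\mathbf 1_\Gamma$. Under the alternative, take $\tau=\tau_0$, and let $Z$ have conditional law $Q'$ on $\Gamma$ and $Q$ off $\Gamma$. By the semigroup property, the laws of the two samples are within $Cne^{-c/t}$ in total variation. This tends to zero for $t=c'/\log n$ with $c'$ small.

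Under the alternative, $\mathbb E(\mathrm{Log}_\mu Z\mid X)=w(X)v'$ for some vector $v'$. One of the two conditional means is at distance at least $ct$ from $\mu$, so $|v'|\ge ct$ by (3). Hence $\mathrm{MMDD}(Z|X)^{1/2}\ge ct$. $\square$

### A.3. Proof of Theorem 2.6

*Proof.* The Euclidean case is immediate, so assume that there are roots. Let $h=(h_1,\dots,h_l)$ be the values of the simple roots at $H$. Every root is an integer combination of the $h_j$.

**Step 1. Algebraic form.** Let $\mathcal R_j$ be the span of the products of an affine function of $h$ with a monomial of degree at most $j$ in the functions $\coth\gamma(H)$. Differentiation maps $\mathcal R_j$ into $\mathcal R_{j+1}$, and $\mathcal L$ maps it into $\mathcal R_{j+2}$. By (9), $U_N\in\mathcal R_{2N-1}$ for $N\ge1$.

Thus $U_N$ is meromorphic on $\mathfrak a\otimes\mathbb C$, with poles only on the hyperplanes

$$\Pi=\{\beta(H)=i\pi k\},\qquad\beta\text{ a positive root},\ k\in\mathbb Z.$$

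Put $D(H)=\prod_{\gamma>0}\sinh\gamma(H)$. Every element of $D^j\mathcal R_j$ is a sum of terms $(\text{affine in }h)\,e^{\nu\cdot h}$, with $\nu\in\mathbb Z^l$ and $|\nu|_\infty\le Cj$.

**Step 2. Behavior at a pole.** Fix $\Pi$, and let $s=(\beta(H)-i\pi k)/|\beta|$ be the normal coordinate. Let $m\le q$ be the sum of the multiplicities of those positive roots $\gamma$ for which $\sinh\gamma$ vanishes identically on $\Pi$. Near a point of $\Pi$ that lies on no other such hyperplane,

$$\mathcal L=\partial_s^2+\frac ms\partial_s+\Delta'+\mathcal L',$$

where $\Delta'$ is the tangential Laplacian and $\mathcal L'$ is a first-order operator with holomorphic coefficients. For $j\ge1$ and a holomorphic function $A$ of the tangential variables, it follows that

$$\mathcal L\{As^{-j}+O(s^{-j+1})\}=j(j+1-m)As^{-j-2}+O(s^{-j-1}).\tag{12}$$

Also $\partial_sU_0=s+i\pi k/|\beta|$, so

$$U_1=\frac{i\pi km}{|\beta|}\,s^{-1}+O(1).\tag{13}$$

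**Step 3. Even multiplicities.** Here $m$ is even for every $\Pi$. The reflection $s\mapsto-s$ is the Weyl reflection in $\beta$, followed by translation by $i\pi k\beta^\vee$, where $\beta^\vee$ is the coroot. All $\gamma(\beta^\vee)$ are integers and $\coth$ has period $i\pi$. Hence this reflection commutes with $\mathcal L$.

Split $U_0$ into its even and odd parts in $s$. The normal derivative of an even holomorphic function vanishes on $\Pi$, so all iterates of the even part are holomorphic near the chosen point. Now suppose that an odd function has a pole of order at most $m-1$. By (12) with $j=m-1$, its image under $\mathcal L$ has a pole of order at most $m$. The image is odd and $m$ is even, so the order is again at most $m-1$. By induction, every $U_N$ has a pole of order less than $q$ along $\Pi$.

Therefore $D^qU_N$ is holomorphic outside a set of codimension two, and so is entire. For $N\ge1$, write

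$$D^qU_N=F_0+\sum_jh_jF_j,$$

where each $F_j$ is $D^q$ times a polynomial in the $\coth\gamma$. The $F_j$ are $2\pi i$-periodic in every variable. Translating $h_j$ by $2\pi i$ and subtracting shows that $F_j$ is entire for $j\ge1$, and hence so is $F_0$.

Fix all variables except $h_i$ at generic values. As $|\mathrm{Re}\,h_i|\to\infty$, every $\coth\gamma$ stays bounded. Thus $F_j=O(e^{C_1|\mathrm{Re}\,h_i|})$, with an exponent $C_1$ that depends only on $D^q$. The Laurent expansion of $F_j$ in $e^{h_1},\dots,e^{h_l}$ therefore contains only exponents with $|\nu|_\infty\le C_1$. All the $D^qU_N$, $N\ge1$, lie in one finite-dimensional space, which proves part 1.

**Step 4. An odd multiplicity.** Let $\beta$ be a longest positive root of odd multiplicity, and take $k=1$. Only $\beta$ and possibly $2\beta$ contribute to $m$. If $2\beta$ is a root, its multiplicity is even by the choice of $\beta$. Hence $m$ is odd. By (12) and (13),

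$$U_N=A_Ns^{-(2N-1)}\{1+O(s)\},\qquad A_N=\frac{i\pi m}{|\beta|}\prod_{j=1}^{N-1}(2j-1)(2j-m).$$

Since $|2j-m|\ge j/m$, we have $|A_N|\ge(cN)^{2N}$.

Consider the entire function $E_N=D^{2N}\partial_sU_N\in D^{2N}\mathcal R_{2N}$. On the normal line through the chosen point of $\Pi$, its first nonzero Taylor coefficient has modulus at least $c^N|A_N|$. By Cauchy's estimate, $|E_N|\ge(cN)^{2N}$ somewhere on the circle $|s|=1$. This circle does not depend on $N$.

By Step 1, Lemma A.1 below applies to $E_N$ in each variable $h_j$, with $O(N)$ exponents. Apply it to one variable at a time. This gives a real $H$ with $|H|\le r$ and $|E_N(H)|\ge(cN)^{2N}$. Since $|D(H)|\le C$, we obtain $|\nabla U_N(H)|\ge(cN)^{2N}$. Part 2 follows from (8). $\square$

The lemma is an inequality of Turán–Tijdeman type (Tijdeman, 1971). We include a proof.

**Lemma A.1.** *Given $r,r'>0$, there is $C$ such that every $E(z)=\sum_{|k|\le N}(a_k+b_kz)e^{kz}$, with $N\ge1$ and complex coefficients, satisfies*
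$$\max_{|z|\le r'}|E(z)|\le C^N\max_{x\in[-r,r]}|E(x)|.$$

*Proof.* Write $M(r)=\max_{|z|\le r}|E(z)|$ and $J=4N+2$. Put

$$W(\zeta)=\prod_{|k|\le N}(\zeta-k)^2=\sum_{i=0}^Jw_i\zeta^{J-i},\qquad F(\zeta)=\sum_k\Big\{\frac{a_k}{\zeta-k}+\frac{b_k}{(\zeta-k)^2}\Big\}.$$

For $|\zeta|>N$ we have $F(\zeta)=\sum_{j\ge0}E^{(j)}(0)\zeta^{-j-1}$. Since $WF$ is a polynomial,

$$W(\zeta)F(\zeta)=\sum_{i+j<J}w_iE^{(j)}(0)\zeta^{J-1-i-j}.$$

On the circle $|\zeta|=2N+J/r$, Cauchy's estimate gives $|E^{(j)}(0)\zeta^{-j}|\le M(r)$ for $j<J$. On the same circle, $\sum_i|w_i\zeta^{-i}|\le(3/2)^J$ and $|W(\zeta)|\ge(|\zeta|/2)^J$. Hence $|\zeta F(\zeta)|\le J3^JM(r)$. From $E(z)=(2\pi i)^{-1}\oint F(\zeta)e^{\zeta z}d\zeta$ we obtain

$$M(\max\{r',2r\})\le C^NM(r).$$

The two-constants theorem on the disc of radius $2r$, slit along $[-r,r]$, gives $M(r)\le(\max_{[-r,r]}|E|)^\theta M(2r)^{1-\theta}$ for a fixed $\theta>0$. The two inequalities together prove the lemma. $\square$

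### A.4. Proof of Theorem 3.1

*Proof.* **Case 1.** By Theorem 2.6 and homogeneity, there is a nonconstant polynomial $W$ with $W(\Delta)u_0=0$ in either variable. The operator $W(\Delta)$ is elliptic and invariant under isometries. Interior estimates on unit balls therefore give

$$|\nabla_\omega^ju_0(\omega,y)|\le C_j\{1+d(\omega,y)\}^2\qquad\text{for every }j.$$

By symmetry $u_N=\Delta_\omega^Nu_0$. Hence each $\Delta_y^N\mathrm{Log}_\omega y$ and all its $\omega$-derivatives grow polynomially in $y$.

We also have $W(\Delta)\mathrm{Log}_\omega=0$. By (5), $P_t$ acts on the finite-dimensional span of the $\Delta^N\mathrm{Log}_\omega$ as the matrix exponential of $t\Delta$. Let $W_t(x)$ be the remainder of the entire function $e^{-tx}$ modulo $W(x)$. Then $\psi_t(\omega,\cdot)=W_t(\Delta)\mathrm{Log}_\omega$ has bias zero and bounded size.

In the other two cases, take $\chi_N$ equal to $1$ on $B$ and supported in $B^+$. Let $f$ be a component of $\mathrm{Log}_\omega$, and put $g=\chi_Nf$. We define the corresponding component of the score as $\mathcal T_tf$, where $\mathcal T_t$ is a linear integral operator that does not depend on $\omega$. Since $\mathcal T_t$ commutes with $\partial_\omega$, the size is controlled by bounding $\mathcal T_tf$ in terms of $\sup_{B^+}|f|$.

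**Case 2.** By (6) and integration by parts, $|\hat g(\lambda,\xi)|\le(CN/|\lambda|)^{2N}$. Take $\Lambda=C_2N$ with $C_2$ large. Then the frequencies $|\lambda|>\Lambda$ contribute at most $Ce^{-N}$ to (10) on $B$.

For the remaining frequencies, write $\lambda=\sigma\vartheta$ with $|\vartheta|=1$ and $0\le\sigma\le\Lambda$. Put $J=\lceil e^2R\Lambda\rceil+2N$, and let $c_0,\dots,c_J$ be the Lagrange basis polynomials for the nodes $j/J$. For real $|x|\le R$, the interpolation remainder satisfies

$$\Big|e^{i\sigma x}-\sum_{j=0}^Jc_j(\sigma)e^{ijx/J}\Big|\le\frac{(R\Lambda)^{J+1}}{(J+1)!}\le e^{-2N}.\tag{14}$$

Moreover, $\sum_j|c_j(\sigma)|\le(2\Lambda J)^J/J!\le(2e\Lambda)^J$. Define

$$\mathcal T_tf=\mathrm{Re}\iint_{|\lambda|\le\Lambda}\hat g(\lambda,\xi)\sum_{j=0}^Jc_j(\sigma)\,e^{t\{(j/J)^2+|\rho|^2\}}\,e_{j\vartheta/J,\xi}\ \varpi(\lambda)\,d\xi\,d\lambda.$$

By (5), applying $P_t$ removes the factors $e^{t\{(j/J)^2+|\rho|^2\}}$. Using (14) with $x=\vartheta(\mathsf A(z,\xi))$, we obtain on $B$

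$$|P_t\mathcal T_tf-f|\le Ce^{-N}+C\Lambda^{2q}e^{-2N}\le Ce^{-N}.$$

Finally, $|\mathcal T_tf(y)|\le N^{CN}e^{|\rho|d(o,y)}\sup_{B^+}|f|$.

**Case 3.** Let $\mathcal E_\Lambda$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $\Lambda^2$, and let $\pi_\Lambda$ be the orthogonal projection onto it. Put $\mathcal T_tf=e^{-t\Delta}\pi_\Lambda g$, where $\Lambda=C_2N$ and $C_2$ is large. Sobolev's inequality and (6) give

$$\|g-P_t\mathcal T_tf\|_\infty=\|g-\pi_\Lambda g\|_\infty\le C\Lambda^{2q-2N}\|\Delta^Ng\|_2\le Ce^{-N}.$$

They also give $\|\mathcal T_tf\|_\infty\le C\Lambda^{2q}e^{\tau_1\Lambda^2}\sup_{B^+}|f|$. $\square$

*The formulas in Section 4.* If all multiplicities equal $2$, then $\mathcal LU=D^{-1}(\Delta_{\mathfrak a}-|\rho|^2)(DU)$. By Weyl's denominator formula, $D$ is a linear combination of exponentials $e^{\rho'(H)}$ with $|\rho'|=|\rho|$. For each of them,

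$$(\Delta_{\mathfrak a}-|\rho|^2)^2(U_0e^{\rho'})=4|\rho|^2e^{\rho'}.$$

Thus $U_2$ is constant, $\Delta^2\mathrm{Log}_\omega=0$, and $\mathrm{Log}_\omega-t\Delta\mathrm{Log}_\omega$ is unbiased. Now apply (8) and (9). The positive root of $\mathbb H^3$ is $r$, and those of the Hermitian matrices are $(h_i-h_j)/2$ for $i<j$, in the notation of Section 4.

### A.5. Proof of Theorem 3.2

*Proof.* Put $\Phi(x)=(1,K(x-\cdot))\in\mathbb R\oplus\mathcal H$, and define

$$S(\omega)=\mathbb E\{\Phi(X)\otimes\mathrm{Log}_\omega Z\},\qquad\hat S(\omega)=\frac1n\sum_i\Phi(X_i)\otimes\psi_i(\omega).$$

Then $T_n=\min_B\|\hat S\|$, $\|S(\mu)\|^2=\mathrm{MMDD}(Z|X)$ and $\|\mathbb E\hat S-S\|\le\sqrt2\,b$. Sobolev's inequality for Hilbert-valued functions, independence, and the exponential moments of $d(o,Y)$ give

$$\mathbb E\sup_B\|\hat S-\mathbb E\hat S\|^2\le C\sum_{|a|\le q}\int_B\mathbb E\|\partial^a(\hat S-\mathbb E\hat S)\|^2\le\frac{CV^2}n.$$

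Hence $\mathbb E\sup_B\|\hat S-S\|\le\delta_n$ for a suitable $C_*$. By Markov's inequality, $|T_n-\min_B\|S\||\le\delta_n/\alpha$ with probability at least $1-\alpha$. Under $H_0$ we have $S(\mu)=0$, which gives the level.

The map $S$ is Lipschitz, and its first component is $\mathbb E\,\mathrm{Log}_\omega Z$. By (3),

$$\|S(\mu)\|\le\|S(\omega)\|+Cd(\omega,\mu)\le C\|S(\omega)\|\qquad\text{for all }\omega\in B.$$

This gives the power statement. Finally, the definition of $\hat\mu$ implies that the first component of $S(\hat\mu)$ has norm at most $2\sup_B\|\hat S-S\|$. Another use of (3) gives the risk bound. $\square$

### A.6. Proof of Theorem 2.5

*Proof.* The upper bounds follow from Theorems 3.1 and 3.2, with $N$ chosen as in Section 3.

For the lower bounds, let $g_0$ be the density of $\exp_o(U)$, where $U$ is uniform on the ball of radius $R$ in $T_o\mathcal M$. This law has mean $o$. Put $a_0=\min\{1,\frac12\min_Bg_0\}>0$. Under the null, let $Z$ have density $g_0$ and be independent of $X$.

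Let $\zeta$ be a function supported in $B$, with $|\zeta|\le1$ and $\int\zeta=0$. Under the alternative, let $Z$ have conditional density $g_0+a_0w(X)\zeta$. Its marginal density is still $g_0$, so $\mu=o$ and

$$\mathrm{MMDD}(Z|X)^{1/2}=c\,I(\zeta),\qquad I(\zeta):=\Big|\int\zeta\,\mathrm{Log}_o\Big|.$$

For estimation, compare the null with the law under which $Z$ is independent of $X$ and has density $g_0+a_0\zeta$. By (3), the two means are at distance at least $cI(\zeta)$.

By Le Cam's two-point method, both $\varepsilon_n$ and $r_n$ are at least $cI(\zeta)$, provided that in each comparison the laws of the samples are at total variation distance less than $1-2\alpha$. This distance is at most $n\sup_{t\in[\tau_0,\tau_1]}\|P_t\zeta\|_1$.

**Case 1.** Take $\zeta=c'n^{-1/2}g_0\langle e,\mathrm{Log}_o\rangle$ for a unit vector $e$. Then $I(\zeta)\ge cn^{-1/2}$. The $\chi^2$-divergence for one copy of $(X,Z)$ is at most $Cc'^2/n$. For small $c'$, even the unobserved samples are close enough in total variation, and adding the error cannot increase that distance.

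**Case 2.** Use Lemma A.2 below, with $N=\lceil C\log n/\log\log n\rceil$ and $C$ so large that $nN^{-cN}\to0$.

**Case 3.** Use Lemma A.3 below, with $\Lambda=(2\log n/\tau_0)^{1/2}$. $\square$

**Lemma A.2.** *Suppose that (M1) holds and some multiplicity is odd. For every large $N$ there is $\zeta$ supported in $B$, with $|\zeta|\le1$ and $\int\zeta=0$, such that*
$$I(\zeta)\ge e^{-CN},\qquad\sup_{t\in[\tau_0,\tau_1]}\|P_t\zeta\|_1\le N^{-cN}.$$

*Proof.* By Theorem 2.6, there is a unit vector $e$ such that $f=\langle e,\mathrm{Log}_o\rangle$ satisfies $|\Delta^Nf|\ge(cN)^{2N}$ at some point within distance $R/4$ of $o$. By (6), $\Delta^Nf$ has Lipschitz constant at most $(CN)^{2N}$ on $B$. Half of the lower bound therefore persists on a ball of radius $e^{-CN}$.

Take $\chi_N$ supported in $B$ and equal to $1$ on the concentric ball of radius $R/2$. Put $\eta=\chi_N\Delta^Nf$. The preceding paragraph and two applications of (6) give

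$$\int\eta\,\Delta^Nf\ge(cN)^{4N},\qquad\|\eta\|_2\le(CN)^{2N},\qquad\|\Delta^N\eta\|_\infty\le(C_3N)^{4N}.$$

Set $\zeta=(C_3N)^{-4N}\Delta^N\eta$. Then $|\zeta|\le1$, and integration by parts gives $\int\zeta=0$ and $\int f\zeta\ge e^{-CN}$.

For $t\ge\tau_0$ and large $N$, the spectral theorem gives

$$\|P_t\zeta\|_2\le(C_3N)^{-4N}\|\eta\|_2\sup_{x\ge0}x^Ne^{-\tau_0x}\le C^NN^{-N}\le N^{-N/2}.$$

Apply the Cauchy–Schwarz inequality on the ball of radius $R+r$ about $o$, and the exponential moments of Brownian motion outside it. For $t\le\tau_1$ this yields

$$\|P_t\zeta\|_1\le Ce^{Cr}N^{-N/2}+Ce^{-r}.$$

Take $r=c'N\log N$ with $c'$ small. $\square$

**Lemma A.3.** *Suppose that (M2) holds. For every $\Lambda\ge1$ there is $\zeta$ supported in $B$, with $|\zeta|\le1$ and $\int\zeta=0$, such that*
$$I(\zeta)\ge e^{-C\Lambda},\qquad\sup_{t\ge\tau_0}\|P_t\zeta\|_1\le Ce^{-\tau_0\Lambda^2}.$$

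*Proof.* Choose $v_1\in T_o\mathcal M$ with $|v_1|>\operatorname{diam}\mathcal M$, and a shortest $v_2$ with $\exp_ov_2=\exp_ov_1$. Put $e=(v_1-v_2)/|v_1-v_2|$ and $f=\langle e,\mathrm{Log}_o\rangle$ on $B$. Let $B_0$ and $B_1$ be the closed balls of radii $R$ and $|v_1|$ about the origin of $T_o\mathcal M$. We claim that

$$\inf_{u\in\mathcal E_\Lambda}\|f-u\|_{L^1(B)}\ge e^{-C\Lambda}.\tag{15}$$

Given $u\in\mathcal E_\Lambda$, put $g(v)=u(\exp_ov)-\langle e,v\rangle$ and $M_1=\sup_{B_1}|g|$. Since $|g(v_1)-g(v_2)|=|v_1-v_2|$, we have $M_1\ge c$. Since $\exp_oB_1=\mathcal M$, we have $\|u\|_\infty\le M_1+|v_1|\le CM_1$.

As in Jerison & Lebeau (1999), consider the function $\cosh(s\sqrt{-\Delta})u$, which is harmonic on $\mathcal M\times\mathbb R$. Its $L^2$ norm over $|s|\le1$ is at most $Ce^\Lambda\|u\|_2$. By the interior analytic estimates for elliptic equations, $u$ extends holomorphically to a fixed complex neighborhood of $\mathcal M$, where it is bounded by $Ce^\Lambda\|u\|_2$. The map $\exp_o$ is analytic, so $|g|\le Ce^\Lambda M_1$ on a fixed complex neighborhood of $B_1$. By (7),

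$$M_1\le C\|g\|_{L^1(B_0)}^\theta(e^\Lambda M_1)^{1-\theta}.$$

Hence $\|g\|_{L^1(B_0)}\ge e^{-C\Lambda}M_1$. Lebesgue measure on $B_0$ is comparable to Riemannian volume on $B$, so (15) follows.

By the Hahn–Banach theorem, there is $\zeta\in L^\infty(B)$ with $|\zeta|\le1$ that is orthogonal to $\mathcal E_\Lambda$ and satisfies $\int f\zeta\ge e^{-C\Lambda}$. Extend it by zero to $\mathcal M$. Constants belong to $\mathcal E_\Lambda$, so $\int\zeta=0$. Orthogonality to $\mathcal E_\Lambda$ also gives, for $t\ge\tau_0$,

$$\|P_t\zeta\|_1\le C\|P_t\zeta\|_2\le Ce^{-\tau_0\Lambda^2}.\qquad\square$$
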